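# The Limits of Elastic Cancellation in Collocated Shape Regulation of Soft Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PD regulator that cancels the potential forces on the actuated coordinates of an underactuated soft robot is known to converge semi-globally, and globally if its model-based term is bounded. We determine how far these guarantees can be improved. We construct a planar arm with two bending modes and linear elasticity. Whenever its actuated and unactuated coordinates are elastically coupled, each of the four standard cancellation regulators has an exponentially diverging solution for every choice of gains, with or without saturated integral action. With the other gains fixed, the smallest initial closed-loop energy at which regulation fails has exact order $k_P^3$ for large proportional gain $k_P$. We then clip the model-based term at a level $\rho(\|\theta_u\|)$ that exceeds the static holding force, where $\theta_u$ denotes the unactuated coordinates. For concave, nondecreasing, Lipschitz $\rho$, the clipped PD regulator can be tuned to be global on every robot satisfying the usual uniform bounds if and only if $\rho(r)=O(\sqrt r)$. A second, more abstract robot with constant damping shows that, without integral action, the standard regulators can fail on an open set of initial states for all gains. The counterexamples involve very large deformations, so they limit what can be proved for the model class and do not predict the behavior of a particular device.

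## 1 Introduction

A continuum soft robot has more degrees of freedom (DoF) than inputs. Collocated control deals with this by regulating only the coordinates on which the actuators do work, leaving the others to elasticity and damping. The force needed to hold the actuated coordinates depends on the shape of the rest of the body. A natural design therefore measures that shape and cancels the force.

Global guarantees for shape regulators have mostly been obtained for special classes of robots. Borja et al. (2022) treat elastically dominated robots, whose potential energy is convex in the unactuated coordinates. Pustina et al. (2022) treat elastically decoupled robots, and Pustina et al. (2023) add saturated integral action for both classes. For coupled robots, Patterson et al. (2024) compensate the coupling at its equilibrium value. They note that their argument allows feedback of the coupling if the gain grows with the squared norm of the unactuated coordinates.

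Using the collocated form of Pustina et al. (2024), Pustina et al. (2026) place such regulators in one framework. Their Theorem 2 gives semi-global convergence for cancellation regulators. Their Theorem 3 gives global convergence if the model-based term is also bounded. Canceling a linear elastic coupling requires an unbounded term, so this case lies between the two theorems. To our knowledge, it was not known whether global convergence is really lost there.

The closest negative result is due to Zhao et al. (2026). They construct a fully actuated rigid manipulator that no linear PID with scalar gains regulates globally. Concentric ripples in its inertia balance the proportional action, while the integrator offsets the derivative action. We also use inertial forces to defeat high gains. Here no integrator is needed, because the model-based term supplies the energy.

This paper makes three contributions.

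1. We construct a planar arm on which the standard cancellation regulators have diverging solutions for all gains, whenever the coordinates are elastically coupled. We also find the exact order, $k_P^3$, of the energy at which regulation first fails.
2. We show that boundedness of the model-based term can be relaxed to square-root growth. This yields a global regulator, based on clipping, that needs neither elastic decoupling nor elastic dominance. For PD feedback with concave clipping profiles, no faster growth is possible.
3. We show on a second robot, with constant damping and no integral action, that the standard regulators can fail on an open set of initial states for all gains.

Several of the ideas used come from elsewhere. Instability caused by nonconservative positional forces is classical (Krechetnikov and Marsden 2007). Steering among hyperbolic geodesics in order to gain energy is the idea behind Mather's acceleration mechanism (Gelfreich and Turaev 2008; Gidea and de la Llave 2013). Denvir and MacKay (1998) study the chaotic geodesics of a torus with a convex hole. Our setting differs in being autonomous and damped, with arbitrarily large restoring forces.

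Section 2 states the model and the problem. Section 3 gives the improved guarantees, Section 4 the matching counterexamples, and Section 5 the conclusions. The longer proofs are in the Appendix.

### 1.1 Notation

Subscripts $a$ and $u$ denote actuated and unactuated components, and $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line. The map $\Pi_R$ is the projection onto the closed ball of radius $R$ about the origin. Both $\Pi_R(x)$ and $x-\Pi_R(x)$ are 1-Lipschitz in $x$, and $\Pi_R(x)$ is 1-Lipschitz in $R$.

## 2 Preliminaries

### 2.1 Dynamic model

We consider robots in collocated form,

$$
M(\theta)\ddot\theta+\mathcal C(\theta,\dot\theta)\dot\theta+g(\theta)+k(\theta)+D(\theta)\dot\theta=\begin{pmatrix}u\\0\end{pmatrix}, \tag{1}
$$

where $\theta=(\theta_a,\theta_u)\in\mathbb R^m\times\mathbb R^{n-m}$. The first two terms are the Euler–Lagrange expression of the kinetic energy $\mathcal H=\frac12\dot\theta^TM\dot\theta$. The gravitational and elastic forces are $g=\nabla\mathcal U_g$ and $k=\nabla\mathcal U_e$, and $\mathcal U=\mathcal U_g+\mathcal U_e$.

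**Assumption 1.** The functions $M$, $D$, $\mathcal U_g$ and $\mathcal U_e$ are smooth, and the following hold.

- (i) $M$, $D$ and the Hessian of $\mathcal U_e$ are symmetric, bounded and uniformly positive definite. The first derivatives of $M$ are bounded.
- (ii) $\mathcal U_e$ attains its minimum value $0$ at $\theta=0$.
- (iii) $\mathcal U_g\ge0$ is bounded, together with its gradient and Hessian.

These are the bounds used in the proofs of Pustina et al. (2026).

### 2.2 Collocated regulators

Fix a set point $\theta_{a_d}$ and let $\tilde\theta_a=\theta_{a_d}-\theta_a$. The regulators have the form

$$
u=k_P\tilde\theta_a-k_D\dot\theta_a+k_Iz+u_m(\theta),\qquad \dot z=s(\tilde\theta_a),\quad z(0)=0, \tag{2}
$$

with $k_P>0$ and $k_D,k_I\ge0$. The saturation $s$ acts componentwise. It is $C^1$ and nondecreasing, has bounded derivative, and satisfies $\alpha\min(|y|,\beta)\le|s(y)|\le\min(|y|,\beta)$ for some $\alpha,\beta>0$. All our counterexamples have $m=1$, so scalar gains are no restriction there.

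**Definition 1.** The function $u_m$ is a *cancellation term* if, for some $L>0$, it is $L$-Lipschitz and

$$\|u_m-g_a-k_a\|\le L\|\tilde\theta_a\|.$$

It is a *weak cancellation term* if the same holds with right-hand side $L(\|\tilde\theta_a\|+\|g_u+k_u\|)$.

Every term allowed in Theorem 2 of Pustina et al. (2026) is a cancellation term. The four examples given there are

$$
u_m=g_a(\theta_a^{(1)},\theta_u)+k_a(\theta_a^{(2)},\theta_u),\qquad \theta_a^{(1)},\theta_a^{(2)}\in\{\theta_a,\theta_{a_d}\}. \tag{3}
$$

We call these the *standard terms*. For Lipschitz $u_m$, the applied forces grow at most linearly. The energy balance then shows that all closed-loop solutions exist for $t\ge0$.

### 2.3 Control objective

**Definition 2.** A solution of (1)–(2) is *regulated* if $(\theta,\dot\theta,k_Iz)$ is bounded and $\tilde\theta_a$, $\dot\theta$ and $g_u+k_u$ tend to zero. The regulator is *global* if every solution is regulated.

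We measure initial states by the closed-loop energy

$$\mathcal E=\mathcal H+\mathcal U+\tfrac12k_P\|\tilde\theta_a\|^2 .$$

Let $\mathcal E_*$ be the infimum of $\mathcal E(0)$ over the solutions that are not regulated. Thus $\mathcal E_*=\infty$ exactly when the regulator is global.

**Problem 1.** Determine how $\mathcal E_*$ grows with $k_P$ in the worst case, and how fast $u_m$ may grow if $\mathcal E_*=\infty$ is required.

## 3 Regulators with improved guarantees

### 3.1 Terms with square-root growth

**Theorem 1.** *Let Assumption 1 hold and let $u_m$ be a weak cancellation term.*

*(i) There is $c>0$ such that, for all $k_D,k_I\ge0$ and all sufficiently large $k_P$, one has $\mathcal E_*\ge ck_P^3$.*

*(ii) Suppose that $b_\infty=\limsup_{\|\theta\|\to\infty}\|u_m(\theta)\|^2/\|\theta\|$ is finite. There is a constant $C_*$, independent of the gains, such that the regulator is global for all $k_D\ge C_*b_\infty$, all $k_I\ge0$ and all sufficiently large $k_P$.*

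*In both parts, the threshold on $k_P$ depends on $k_D$ and $k_I$.*

*Proof.* See Appendix A. ∎

For cancellation terms, the order in part (i) can also be extracted from the proof in Pustina et al. (2026), by letting $\beta$ grow linearly with $k_P$. Here $\beta$ is fixed. Part (ii) relaxes their boundedness hypothesis. It places no condition on $k_D$ when $u_m=o(\sqrt{\|\theta\|})$.

### 3.2 Clipped cancellation

Let $h(\theta_u)=(g_a+k_a)(\theta_{a_d},\theta_u)$ and $\xi_d(\theta_u)=(g_u+k_u)(\theta_{a_d},\theta_u)$. Assumption 1 gives $\|\xi_d\|\ge c\|\theta_u\|-C$. The zeros of $\xi_d$, which are the unactuated equilibria, therefore form a compact set. Let $\bar u$ be the maximum of $\|h\|$ on this set, that is, the largest static holding force.

**Definition 3.** A *clipping profile* is a concave, nondecreasing, Lipschitz function $\rho:[0,\infty)\to(0,\infty)$. The corresponding *clipped term* is

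$$
u_m=\Pi_{\rho(\|\theta_u\|)}\big(h(\theta_u)\big). \tag{4}
$$

**Corollary 1.** *Let Assumption 1 hold, and suppose that $\rho(0)>\bar u$ and $\rho(r)=O(\sqrt r)$ as $r\to\infty$. Then the regulator with term (4) is global for $k_D$ sufficiently large, any $k_I\ge0$, and $k_P$ sufficiently large. If $\rho(r)=o(\sqrt r)$, any $k_D\ge0$ is allowed.*

*Proof.* The term (4) is Lipschitz, and it equals $h$ outside the closed set $Z=\{\|h\|\ge\rho(0)\}$. This set contains no zero of $\xi_d$. Since $\|\xi_d\|$ grows at least linearly and $\|h\|$ at most linearly, $\|h\|\le C\|\xi_d\|$ on $Z$. Hence $\|u_m-h\|\le C\|\xi_d\|$ everywhere. Replacing $\theta_{a_d}$ by $\theta_a$ in $h$ and $\xi_d$ changes them by $O(\|\tilde\theta_a\|)$. So (4) is a weak cancellation term, and Theorem 1(ii) applies. ∎

## 4 Limits of the regulators

The counterexamples rest on a simple balance. At distance $R$ from the origin, the closed-loop forces have size $R$. Inertial forces are quadratic in the speed, so above a speed of order $\sqrt R$ they can guide the motion. Maintaining that speed costs a damping force of order $\sqrt R$. A nonconservative model-based term can pay this cost if it grows faster than $\sqrt R$.

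### 4.1 A class of planar arms

Define

$$
G(q)=\mathrm e^{2Nf(q)}I_2,\qquad f(q)=(2+\cos q_1)(2+\cos q_2). \tag{5}
$$

The number $N>0$ and the tolerance $\eta>0$ below are absolute constants, fixed in Appendix B.

**Class 1.** A robot satisfying Assumption 1 is *corrugated* if $n=2$, $m=1$, $k(\theta)=K\theta$, and, in some linear coordinates $q=T^{-1}\theta$, its mass matrix differs from $G$ by less than $\eta$ in the uniform $C^1$ norm. It is *coupled* if $K_{au}\neq0$.

**Lemma 1.** *There is a planar inextensible arm, straight at rest, with curvature $q_1\phi_1(l)+q_2\phi_2(l)$ at abscissa $l$ and piecewise constant $\phi_1,\phi_2$, that has the following properties. Its kinematics and their derivatives in $q$ are bounded. Under Hooke's law, constant damping, uniform gravity and a uniform actuation torque, it is corrugated for every linear choice of $\theta_u$. It is coupled for every such choice but one, up to scale.*

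*Proof.* We use the twisting device of Nash (1954) and identify the plane with $\mathbb C$. Let $\mu(q)$ be a Taylor polynomial of the exponential, evaluated at $Nf(q)$. It is a real trigonometric polynomial with nonnegative Fourier coefficients. For a large degree, $\mu^2I_2$ is within $\eta/3$ of $G$ in $C^1$. For a positive integer $\omega$, put

$$p_j=\omega^{-1}\mu\,\mathrm e^{\mathrm i\omega q_j},\qquad |dp_j|^2=\mu^2dq_j^2+\omega^{-2}d\mu^2,\qquad j=1,2 .$$

Both $p_1$ and $\omega^2p_2$ are finite sums of terms $d_k\mathrm e^{\mathrm i n_k^Tq}$, with $d_k>0$ and $n_k\in\mathbb Z^2$. Form a chain of straight links with lengths $d_k$ and absolute angles $n_k^Tq$. Use the terms of $p_1$ first, and end with the link of angle $\omega q_2$. Place mass $1$ at $p_1$ and mass $\omega^{-4}$ at the tip $p_1+\omega^2p_2$. The inertia is

$$|dp_1|^2+|dp_2+\omega^{-2}dp_1|^2=\mu^2(dq_1^2+dq_2^2)+O(1/\omega)\quad\text{in }C^1 .$$

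Fix $\omega$ so that the error is below $\eta/3$.

Next, insert at the base and at each joint a constant-curvature segment of length $\delta$. Spread each mass over a length $\delta$, give the arm a cross-section of radius $\delta$, and add a uniformly distributed mass $\delta$. The tangent angle at every point is linear in $q$, with coefficients bounded independently of $\delta$. Hence the positions and their $q$-derivatives are bounded, and the mass matrix changes by $O(\delta)$ in $C^1$, uniformly in $q$. For small $\delta$ it is within $\eta$ of $G$.

Hooke's law gives a constant stiffness matrix $K_q$, which is positive definite because the $n_k$ span $\mathbb R^2$. The gravitational potential satisfies Assumption 1 because the kinematics and their derivatives are bounded. A uniform torque does work on the tip angle, so $\theta_a=A^Tq$ with $A=(0,\omega)^T$. For $\theta_u=B^Tq$, one has $K_{au}=0$ exactly when $A^TK_q^{-1}B=0$. ∎

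The next lemma says that a corrugated robot can follow any path along which the positional force does enough work. Write the closed loop as

$$
M\ddot\theta+\mathcal C\dot\theta=F(\theta)+w, \tag{6}
$$

where $w$ collects damping, integral action and bounded forces.

**Lemma 2.** *For every corrugated robot there is $\Lambda\ge1$, depending only on $T$, with the following property. Let $\lambda\ge1$, $0\le\nu\le1$, $v_0>0$ and $v(\tau)=v_0+\nu\tau$. Consider a closed loop (1)–(2) with Lipschitz $u_m$, written as (6). Suppose that $F$ is $v_0$-Lipschitz and that, along all solutions,*

$$\|w\|\le\lambda\big(1+\|\dot\theta\|+\nu v_0t\big).$$

*Let $\Gamma:[0,\infty)\to\mathbb R^2$ be a $C^1$ curve with $\|\Gamma'\|\le1$ and*

$$
F(\Gamma)^T\Gamma'\ge\Lambda\lambda v,\qquad \|F(\Gamma)\|\le v^2/\Lambda\qquad\text{for all }\tau\ge0. \tag{7}
$$

*Then there are a solution with $\mathcal H(0)=2v_0^2$ and a locally Lipschitz function $\tau(t)$ such that $\tau(0)=0$, $\dot\tau\ge v(\tau)/\Lambda$ almost everywhere, and $\|\theta(t)-\Gamma(\tau(t))\|\le\Lambda$ for all $t\ge0$.*

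*Proof.* See Appendix B. ∎

### 4.2 Regulators with exact cancellation

**Theorem 2.** *Consider a coupled corrugated robot, any set point, and any $k_D,k_I\ge0$. Let $u_m$ be either a standard term, with $k_P>0$ arbitrary, or any cancellation term, with $k_P$ sufficiently large.*

*Then the closed loop has a solution along which $\theta_a$ is unbounded and $\|\theta\|$ grows at least exponentially. Moreover, for fixed $u_m$, $k_D$ and $k_I$ and all large $k_P$,*

$$ck_P^3\le\mathcal E_*\le Ck_P^3 .$$

*Proof.* See Appendix C. ∎

The semi-global theorem of Pustina et al. (2026) therefore cannot be made global under its hypotheses, and the exponent in Theorem 1(i) is optimal. Elastic dominance does not help. Indeed, Theorem 2 allows $g=0$, in which case the potential is convex and a constant input already regulates the robot globally.

**Remark.** If $K_{au}=0$, each standard term is bounded up to a shift of $k_P$, so Theorem 1(ii) applies. For corrugated robots, elastic decoupling is thus necessary and sufficient for a standard regulator to admit global gains. Decoupling depends on the choice of $\theta_u$. With linear elasticity and a constant actuation matrix $A$, it is obtained by taking $\theta_u=A_\perp^TK_qq$, where the columns of $A_\perp$ form a basis of $\ker A^T$. On the arm of Lemma 1, every other linear choice, up to scale, loses global convergence for all gains.

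### 4.3 Regulators with clipped cancellation

**Theorem 3.** *Consider a coupled corrugated robot and any set point. Let $\rho$ be a clipping profile with $\limsup_{r\to\infty}\rho(r)/\sqrt r=\infty$, and let $k_I=0$. For all $k_P>0$ and $k_D\ge0$, the regulator with term (4) has solutions along which $\theta_a$ oscillates forever, with arbitrarily large amplitude.*

*Proof.* See Appendix D. ∎

**Corollary 2 (square-root law).** *Let $\rho$ be a clipping profile and let $k_I=0$. The following are equivalent.*

*(a) For every robot satisfying Assumption 1 and every set point with $\bar u<\rho(0)$, some gains make the regulator with term (4) global.*

*(b) $\rho(r)=O(\sqrt r)$ as $r\to\infty$.*

*Proof.* Corollary 1 shows that (b) implies (a). If (b) fails, apply Theorem 3 to the arm of Lemma 1 in coupled coordinates, with $g=0$ and $\theta_{a_d}=0$. There $\bar u=0$. ∎

### 4.4 Failure on open sets

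The solutions above are found by shooting, and we do not claim that they fill an open set. A different mass matrix also rules out convergence from almost every initial state.

**Theorem 4.** *There is a robot with $n=2$ and $m=1$, whose kinematics are bounded together with their first two derivatives and whose mass matrix satisfies Assumption 1, with the following property. Take any linear elasticity with $K_{au}\ne0$, any constant damping and any gravity allowed by Assumption 1, and any set point. For every standard term, $k_I=0$, and all $k_P>0$ and $k_D\ge0$, there is a nonempty open set of initial states from which $\theta_a$ oscillates forever.*

*Proof.* See Appendix E. ∎

Table 1 collects the guarantees and their limits.

| Model-based term | Guarantee for all robots | Limit |
|---|---|---|
| Standard cancellation | $\mathcal E_*\ge ck_P^3$ (Theorem 1) | Order attained (Theorem 2) |
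| Clipped above $\bar u$, $\rho=O(\sqrt r)$ | Global for large gains (Corollary 1) | Optimal growth for PD (Corollary 2) |
| Clipped above $\bar u$, $\rho\ne O(\sqrt r)$ | $\mathcal E_*\ge ck_P^3$ (Theorem 1) | Can fail for all PD gains (Theorem 3) |

*Table 1. Guarantees under Assumption 1, for large $k_P$, and their limits.*

## 5 Conclusions

The gap between semi-global and global cancellation regulators is real. On the arm constructed here, canceling a linear elastic coupling prevents global convergence for all gains, and raising $k_P$ only moves the failure to energies of order $k_P^3$. Clipping the model-based term above the holding force restores global convergence for every robot satisfying Assumption 1. For PD feedback, the square root is the fastest admissible growth of a concave clipping profile.

The counterexamples are designed for the purpose, and their motions exceed the deformations a physical arm would tolerate. We do not decide whether the specific curvature models tested by Pustina et al. (2026) behave in the same way. It also remains open whether Theorems 3 and 4 hold with $k_I>0$.

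# Appendix

## A Proof of Theorem 1

The saturated cross terms below follow Kelly (1998) and Pustina et al. (2026). We add a cross term in the unactuated momentum.

Write $e=\tilde\theta_a$, $\xi=g_u+k_u$ and $p=M\dot\theta$. Let $\varphi_e=\min(\|e\|,\|e\|^2)$, and define $\varphi_\xi$ in the same way. The properties of $s=s(e)$ give

$$c\varphi_e\le s^Te\le\|s\|\|e\|\le C\varphi_e,\qquad \|s\|^2\le C\varphi_e,\qquad \|s\|\|\xi\|\le C(\varphi_e+\varphi_\xi).$$

For the last bound, use $\|s\|\le C\min(\|e\|,1)$ and distinguish $\|e\|\le\|\xi\|$ from $\|e\|>\|\xi\|$. All functions below are locally Lipschitz along solutions, and derivatives are taken almost everywhere.

The momentum satisfies $\dot p=\partial_\theta\mathcal H-\nabla\mathcal U-D\dot\theta+(u,0)$, where $\|\partial_\theta\mathcal H\|\le C\|\dot\theta\|^2$. Also $\|\dot\xi\|+\|\dot s\|+\|p\|\le C\|\dot\theta\|$. Direct differentiation and Young's inequality give, with constants independent of the gains,

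$$
\begin{aligned}
\tfrac{d}{dt}\big(\mathcal E+k_Ie^Tz\big)&=-\dot\theta^TD\dot\theta-k_D\|\dot\theta_a\|^2+\dot\theta_a^Tu_m+k_Ie^Ts,\\
\tfrac{d}{dt}\big(\Pi_1(\xi)^Tp_u\big)&\le C\|\dot\theta\|^2-\tfrac12\varphi_\xi,\\
\tfrac{d}{dt}\big(\tfrac12k_I\|z\|^2-s^Tp_a\big)&\le C\|\dot\theta\|^2+C\varphi_\xi+\big(C(1+k_D^2)-ck_P\big)\varphi_e .
\end{aligned}
$$

In the third line the terms $k_Is^Tz$ cancel, and Definition 1 bounds $s^T(u_m-g_a-k_a)$.

Let $V_0$ be the sum of the three differentiated functions with weights $1$, $\varepsilon_1$ and $\varepsilon_2$. Choose $\varepsilon_1$ small, and then $\varepsilon_2$ small compared with $\varepsilon_1$. There is then $\delta>0$, independent of the gains, such that for large $k_P$

$$\dot V_0\le-3\delta Q-k_D\|\dot\theta_a\|^2+\dot\theta_a^Tu_m,\qquad Q=\|\dot\theta\|^2+\varphi_\xi+k_P\varphi_e .$$

Set $R=4\delta^2k_P/L^2$, which exceeds $1$ for large $k_P$, and let

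$$V=V_0+\Pi_R(e)^Tu_m .$$

Since $\|\Pi_R(e)\|^2\le R\varphi_e$,

$$\Pi_R(e)^T\dot u_m\le\delta\|\dot\theta\|^2+\frac{L^2R}{4\delta}\varphi_e\le\delta Q .$$

The other terms of $\dot V$ that contain $u_m$ add up to $-u_m^T\frac{d}{dt}(e-\Pi_R(e))$. Therefore

$$
\dot V\le-2\delta Q+\mathbf 1_{\{\|e\|\ge R\}}\big(\|\dot\theta_a\|\|u_m\|-k_D\|\dot\theta_a\|^2\big). \tag{8}
$$

We have $\mathcal U\ge c\|\theta\|^2$ and $\|u_m\|\le C(1+\|\theta\|)$, and the momentum cross terms are $O(\|\dot\theta\|)$. For large $k_P$, Young's inequality thus gives

$$
V\ge\tfrac12\mathcal E+\tfrac14\varepsilon_2k_I\|z\|^2-C,\qquad V(0)\le2\mathcal E(0)+C. \tag{9}
$$

*Part (i).* Suppose that $\mathcal E(0)\le k_PR^2/16$, which is a constant multiple of $k_P^3$. While $\|e\|<R$, the function $V$ does not increase, and (9) gives $\frac14k_P\|e\|^2\le\frac18k_PR^2+C$. For large $k_P$, the error therefore never reaches $R$. Hence $\dot V\le-\delta Q$ for all time.

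*Part (ii).* Strong convexity of $\mathcal U_e$ gives $\xi^T\theta_u\ge c\|\theta_u\|^2-C(1+\|e\|)\|\theta_u\|$. So $\|\theta\|\le C_1(\varphi_e+\varphi_\xi)$ whenever $\|e\|\ge1$.

Put $C_*=C_1/(4\delta)$. If $k_D\ge C_*b_\infty$, then $b'=(k_D+\delta)/C_*$ exceeds $b_\infty$. Hence $\|u_m\|^2\le b'\|\theta\|+C'$, with $C'$ independent of $k_P$. Where $\|e\|\ge R$, the last bracket in (8) is at most

$$\delta\|\dot\theta\|^2+\frac{\|u_m\|^2}{4(k_D+\delta)}\le\delta\|\dot\theta\|^2+\delta\varphi_\xi+\Big(\delta+\frac{C'}{4\delta}\Big)\varphi_e\le\delta Q$$

for large $k_P$. Again $\dot V\le-\delta Q$.

In both cases, (9) shows that $(\theta,\dot\theta,k_Iz)$ is bounded and that $Q$ is integrable. Then $\ddot\theta$ is bounded, so $Q$ is uniformly continuous. Barbalat's lemma gives $Q\to0$. ∎

## B Proof of Lemma 2

Constants in this proof depend only on $G$ and $T$.

**Step 1: the metric.** With $a_i=1+\cos q_i\ge0$,

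$$f=(1+a_1)(1+a_2)\ge(1+\sqrt{a_1a_2})^2,\qquad \Delta f=2-2a_1a_2 .$$

The Gaussian curvature of $G$ is $\mathcal K=-N\mathrm e^{-2Nf}\Delta f$, which is therefore negative wherever $f<4$.

On the torus $\mathbb R^2/2\pi\mathbb Z^2$, the function $f$ has four critical points. They are nondegenerate, with values $1,3,3,9$. Hence $\Sigma=\{f\le7/2\}$ covers a torus with one disc removed. The fundamental group of this surface is free on the two coordinate circles $\mathsf a,\mathsf b$ through $o=(\pi,\pi)$.

The geodesic curvature of $\partial\Sigma$ is $\mathrm e^{-Nf}(\kappa_E+N\|\nabla f\|)$, where $\kappa_E$ is its Euclidean curvature. Fix $N$ so that this is positive. The boundary is then strictly convex. Consequently, shortest paths between interior points of the universal cover $\tilde\Sigma$ are geodesics of $G$.

**Step 2: a geodesic that follows $\Gamma$.** We construct a unit-speed geodesic $\gamma:[0,\infty)\to\Sigma$ and a piecewise linear function $\hat\tau$ such that

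$$
\hat\tau(0)=0,\qquad c\le\hat\tau'\le C,\qquad \|T\gamma(\sigma)-\Gamma(\hat\tau(\sigma))\|\le C. \tag{10}
$$

We use three standard facts (Bridson and Haefliger 1999, I.8.19, III.H.1.9 and III.H.1.7).

- If a group acts properly and cocompactly by isometries on a length space, its orbit map is a quasi-isometry.
- A geodesic space that is quasi-isometric to a tree is Gromov hyperbolic.
- In a hyperbolic geodesic space, a quasi-geodesic segment stays within a bounded distance of any shortest path between its ends. The bound depends only on the hyperbolicity and quasi-geodesic constants.

After rescaling its parameter, we may suppose that $T^{-1}\Gamma$ is 1-Lipschitz. Let $n_j$ be a point of $o+2\pi\mathbb Z^2$ nearest to $T^{-1}\Gamma(j)$. Then $n_{j+1}-n_j=2\pi(i_1,i_2)$ with $|i_1|,|i_2|\le1$. Encode this step by the word

$$\mathsf a^{2+i_1}\mathsf b^{2+i_2}\mathsf a^{-2}\mathsf b^{-2}.$$

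These words have lengths between 6 and 10, and their concatenation is reduced. Lift it to $\tilde\Sigma$, starting above $n_0$. The endpoint $o_j$ of the first $j$ words lies above $n_j$, and the sequence $(o_j)$ is a quasi-geodesic with uniform constants. A subsequential limit of shortest paths from $o_0$ to $o_j$ is thus a ray that passes within distance $C$ of every $o_j$. Let $\gamma$ be its projection to $\Sigma$.

Let $\sigma_j$ be the parameter of a point of the ray nearest to $o_j$. Then $\sigma_0=0$, $|\sigma_{j+1}-\sigma_j|\le C_1$ and $|\sigma_i-\sigma_j|\ge c|i-j|-C$. Choose $j_0$ so that $|\sigma_{j+j_0}-\sigma_j|>2C_1$ for all $j$. This difference is positive for $j=0$, and it changes by at most $2C_1$ when $j$ increases by one. It is therefore always positive. Setting $\hat\tau(\sigma_{jj_0})=jj_0$ and interpolating linearly gives (10).

**Step 3: coordinates along $\gamma$.** Use Fermi coordinates $(\sigma,r)$ along $\gamma$, extended slightly backward. They define a local diffeomorphism on a strip of uniform width, and we pull the dynamics back to this strip. The metric is $dr^2+J^2d\sigma^2$, where $J_{rr}=-\mathcal KJ$, with $J=1$ and $J_r=0$ at $r=0$.

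Near $\Sigma$, the curvature $\mathcal K$ lies between two negative constants. So there are absolute constants $0<\varepsilon\le1/20$ and $\kappa_0>0$ such that

$$1\le J\le2,\quad |J_r/J|\le\tfrac12\quad\text{for }|r|\le\varepsilon,\qquad \pm J_r/J\ge2\kappa_0\quad\text{at }r=\pm\varepsilon .$$

Consider a curve with $G$-arclength $\ell$, angle $\psi$ to $\partial_\sigma$ and geodesic curvature $\kappa_g$. It satisfies

$$
\frac{dr}{d\ell}=\sin\psi,\qquad\frac{d\sigma}{d\ell}=\frac{\cos\psi}{J},\qquad\frac{d\psi}{d\ell}=\frac{J_r}{J}\cos\psi+\kappa_g . \tag{11}
$$

The Levi-Civita connections of $M$ and $G$ differ by a tensor of size $O(\eta)$, independently of $T$. Fix $\eta$ small enough that $G/2\le M\le2G$ as metrics, and that solutions of (6) satisfy

$$
|\kappa_g|\le\tfrac12\kappa_0+C\|F(\theta)+w\|/\|\dot\theta\|^2 . \tag{12}
$$

**Step 4: solutions in the strip stay fast.** Start a solution at $\sigma=0$ and $r=r_0\in[-\varepsilon,\varepsilon]$, with $\psi=0$ and $\mathcal H=2v_0^2$. Put $\tau(t)=\hat\tau(\sigma(t))$, and evaluate $\Gamma$ and $v$ at $\tau(t)$. In the strip $|r|\le\varepsilon$ we have $\|\theta-\Gamma\|\le C$. Define

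$$E=\mathcal H-F(\Gamma)^T(\theta-\Gamma).$$

By (7), $v\ge\Lambda^2\lambda$. Also $|E-\mathcal H|\le v^2/2$ for large $\Lambda$. We claim that, until the solution leaves the strip,

$$
|\psi|<\pi/3,\qquad E>v^2,\qquad|\kappa_g|\le\kappa_0 . \tag{13}
$$

The first two inequalities hold initially. Consider a time interval starting at $0$ on which they hold non-strictly. There $\|\dot\theta\|\ge cv$, and (10)–(11) give $c\|\dot\theta\|\le\dot\tau\le C\|\dot\theta\|$. It follows that $\nu v_0t\le C\nu\tau\le Cv$, and so $\|w\|\le C\lambda\|\dot\theta\|$. Hence

$$\|F(\theta)+w\|\le v^2/\Lambda+Cv_0+C\lambda\|\dot\theta\|\le C\|\dot\theta\|^2/\Lambda .$$

For large $\Lambda$, (12) gives $|\kappa_g|\le\kappa_0$, and then $|d\psi/d\ell|\le1$. To pass from $|\psi|=\pi/4$ to $|\psi|=\pi/3$, the solution would have to change $r$ by at least $\frac\pi{12}\sin\frac\pi4>2\varepsilon$. So $|\psi|$ cannot reach $\pi/3$.

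Next, $\dot{\mathcal H}=(F(\theta)+w)^T\dot\theta$ gives, almost everywhere,

$$\dot E=F(\Gamma)^T\Gamma'\dot\tau+\big(F(\theta)-F(\Gamma)+w\big)^T\dot\theta-(\theta-\Gamma)^T\tfrac{d}{dt}F(\Gamma).$$

Therefore

$$\tfrac{d}{dt}(E-v^2)\ge\dot\tau\big(\Lambda\lambda v-Cv_0-C\lambda\|\dot\theta\|-2\nu v\big).$$

Whenever $E\le2v^2$ we have $\|\dot\theta\|\le Cv$, and the right-hand side is positive for large $\Lambda$. So $E-v^2$ cannot decrease to zero. This proves (13).

**Step 5: shooting.** The last step is the argument of Ważewski (1947). If $r=\pm\varepsilon$ and $\psi=0$, then (11) and (13) give $\pm d^2r/d\ell^2\ge\kappa_0$. A first contact with the boundary from inside the strip is therefore transversal.

It follows that the two sets of $r_0\in(-\varepsilon,\varepsilon)$ whose first contact is with $r=\varepsilon$, or with $r=-\varepsilon$, are open and disjoint. Both are nonempty, because the solutions with $r_0=\pm\varepsilon$ leave the strip immediately and nearby solutions leave through the same side.

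By connectedness, some $r_0$ belongs to neither set. Its solution stays in the strip forever, with $\dot\tau\ge cv$ and $\|\theta-\Gamma\|\le C$. Enlarging $\Lambda$ completes the proof. ∎

## C Proof of Theorem 2

Rescale $\theta_u$ so that $K_{au}=1$, and put $b=K_{uu}$. Let

$$x=\theta_a-\theta_{a_d},\qquad y=\theta_u+\theta_{a_d}/b,\qquad \zeta=k_u=x+by .$$

The closed loop has the form (6) with

$$F=(-ax+\Delta,\,-\zeta),\qquad\|w\|\le\lambda(1+\|\dot\theta\|+t).$$

Here we used $|z|\le\beta t$, and $\lambda\ge1$ does not depend on $k_P$. For a standard term, take $\Delta=0$ and $a=k_P$ or $a=k_P+K_{aa}$, placing all gravity terms in $w$. For a general cancellation term, take $a=k_P$ and $\Delta=u_m-g_a-k_a$. This function is Lipschitz and satisfies $|\Delta|\le L|x|$. The constants below depend on $k_P$ only through $\min(a,1)$.

Consider the linear vector field and the quadratic form

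$$X=\Big(\zeta-\frac x3,\ -ax-\frac{\zeta}{3b}\Big),\qquad S^2=\zeta^2-x\zeta+\Omega x^2,\qquad\Omega=\frac13+ab .$$

Along $X$, the derivative of $\zeta$ is $\frac23\zeta-\Omega x$. A direct computation then shows that the derivative of $S^2$ is $S^2/3$. The eigenvalues of $X$ are $\frac16\pm\mathrm i\sqrt{\Omega-\frac14}$, so its orbits are outward spirals. Moreover, $S^2$ is comparable to $ax^2+\zeta^2$, and

$$
F^TX=\frac{ax^2}{3}+\frac{\zeta^2}{3b}+\Delta\Big(\zeta-\frac x3\Big)\ge cS^2 . \tag{14}
$$

The inequality holds for every $a>0$ if $\Delta=0$, and for large $a$ otherwise. Finally, $\|X\|$ and $\|F\|$ are at most $C_1\sqrt a\,S$.

Let $\Gamma$ solve $\Gamma'=X/(C_1\sqrt a\,S)$. Then $\|\Gamma'\|\le1$ and

$$\frac{dS}{d\tau}=\frac1{6C_1\sqrt a},\qquad F^T\Gamma'\ge\frac{S}{C_2\sqrt a}.$$

Put $v=S/(C_2\Lambda\lambda\sqrt a)$. This function is affine in $\tau$, with slope $\nu=1/(6C_1C_2\Lambda\lambda a)$, and we enlarge $C_2$ so that $\nu\le1$. The first condition in (7) holds, and $\|F(\Gamma)\|\le v/(6\nu)$.

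Choose $\Gamma(0)$ so that $v_0=C_3a$, with $C_3$ large enough that $\nu v_0\ge\Lambda$ and $F$ is $v_0$-Lipschitz. The second condition in (7) and the required bound on $w$ then hold as well.

Lemma 2 gives a solution that stays within distance $\Lambda$ of the spiral and satisfies $\dot v\ge\nu v/\Lambda$. Thus $S(\Gamma)$ and $\|\theta\|$ grow at least exponentially, and $\theta_a$ is unbounded.

Since $S(\Gamma(0))=Ca^{3/2}$, the initial state satisfies $|x|\le Ca$, $\|\theta\|\le Ca^{3/2}$ and $\mathcal H\le Ca^2$. Hence $\mathcal E_*\le Ck_P^3$ for large $k_P$. The lower bound is Theorem 1(i). ∎

## D Proof of Theorem 3

Rescale $\theta_u$ so that $K_{au}=1$, which preserves the hypotheses on $\rho$. Put $a=k_P+K_{aa}$, $b=K_{uu}$ and $\hat b=b-1/a$. Since $K$ is positive definite, $\hat b>0$. Constants may now depend on the gains, but not on the scale $R\ge1$ chosen below.

With $y=\theta_u$, the term (4) differs by a bounded function from

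$$\chi(y)=\operatorname{sign}(y)\min\big(|y|,\rho(|y|)\big).$$

The closed loop is therefore (6), with $\|w\|\le\lambda(1+\|\dot\theta\|)$ and the Lipschitz force

$$F=\big(-a\theta_a-y+\chi(y),\ -\theta_a-by\big).$$

In the coordinates $x=\theta_a+y/a$ and $y$, the work of $F$ is

$$F^Td\theta=(-ax+\chi)\,dx-\Phi'(y)\,dy,\qquad\Phi'(y)=\hat by+\chi(y)/a,\quad\Phi(0)=0 .$$

For $\delta>0$, consider the function $W$ and its Hamiltonian vector field $X$ in the coordinates $(x,y)$:

$$W=\tfrac12ax^2+\Phi(y)-\delta xy,\qquad X=\big(\Phi'-\delta x,\ -ax+\delta y\big).$$

There is $\delta_0\in(0,1]$ such that, for $\delta\le\delta_0$, both $W$ and $xW_x+yW_y$ are uniformly comparable to $\|\theta\|^2$. So $\{W=R^2\}$ is a closed orbit of $X$. On it, $cR\le\|\theta\|\le CR$, and $\|X\|$ and $\|F\|$ are at most $CR$.

By concavity, $\rho(r)/r$ is nonincreasing. Since $\rho$ is nondecreasing, $\chi(y)/y\ge\min(1,c\rho(R)/R)$ on this orbit. Also, $\rho(R)/R$ is bounded for $R\ge1$. We may thus take $\delta=c_0\rho(R)/R$, with $c_0$ independent of $R$, so that $\delta\le\delta_0$ and $\chi(y)/y\ge2\delta$ on the orbit. There,

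$$(\chi-\delta y)\Phi'\ge\tfrac12\chi\Phi'\ge\delta\hat by^2+\frac{\chi^2}{2a},\qquad\delta\chi x\le\frac{\delta ax^2}2+\frac{\chi^2}{2a}.$$

The work of $F$ on $X$ is consequently

$$\delta ax^2-\delta\chi x+(\chi-\delta y)\Phi'\ge\delta\big(\tfrac12ax^2+\hat by^2\big)\ge cR\rho(R).$$

Let $\Gamma$ run around the orbit at unit speed. Then $F(\Gamma)^T\Gamma'\ge c_1\rho(R)$. Take $\nu=0$ and $v_0=c_1\rho(R)/(\Lambda\lambda)$. The remaining hypotheses of Lemma 2 ask that $CR\le v_0^2/\Lambda$ and that $F$ be $v_0$-Lipschitz. Both hold once $\rho(R)/\sqrt R$ is large enough, which happens for arbitrarily large $R$.

The resulting solution follows $\Gamma$ through infinitely many laps. On each lap, $\theta_a$ comes within $\Lambda$ of both $R\sqrt{2/a}$ and $-R\sqrt{2/a}$. ∎

## E Proof of Theorem 4

**The robot.** Take a countable dense family of ellipses centered at the origin of the $\theta$-plane. Choose nested dilates $\Gamma_1,\Gamma_2,\dots$ of its members, with each member occurring infinitely often. Make them large enough that the following hold:

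- consecutive ellipses are more than $2$ apart;
- their lengths lie in $2\pi\mathbb Z$;
- their curvatures satisfy $|\kappa|+|d\kappa/d\sigma|\le1/2$.

Near $\Gamma_j$, use the arclength $\sigma$ and the signed distance $r\in(-1,1)$ as coordinates. Let $B(r)$ be smooth, supported in $(-1,1)$, with $0\le B\le1$ and $B=\cos r$ near $0$.

The robot consists of three unit masses at the planar positions $\mathrm e^{\mathrm i\theta_a}$, $\mathrm e^{\mathrm i\theta_u}$ and $B(r)\mathrm e^{\mathrm i\sigma}$. The third position is $0$ outside the tubes. These positions are bounded together with their first two derivatives, and $M\ge I_2$. In each tube the inertia is

$$(1+B'^2)\,dr^2+\big((1-\kappa r)^2+B^2\big)\,d\sigma^2 .$$

**An ellipse with positive work.** Fix the closed loop. Its total applied force is $F_0(\theta)-\tilde D\dot\theta+O(1)$. Here $F_0$ is the linear part of the force $F$ of Appendix C, and $\tilde D=D+\operatorname{diag}(k_D,0)$.

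In the notation of that appendix, consider the field $(\zeta-\frac x2,\,-ax-\frac\zeta{2b})$. It has zero trace and determinant $\frac14+ab$, so its orbits are ellipses. The work of $F$ on it is $\frac12ax^2+\frac1{2b}\zeta^2>0$. Thus $F_0$ has a positive tangential component along some oriented ellipse centered at the origin.

This property survives dilation and small perturbations of the ellipse. It therefore holds for a member $\Gamma$ of the dense family. By construction, $R\Gamma$ is among the $\Gamma_j$ for arbitrarily large $R$. We orient $\sigma$ in the direction of positive work.

**Scaled dynamics.** In the tube of $R\Gamma$, let $\bar\sigma=\sigma/R$. Let $P$ and $P_r$ be the momenta conjugate to $\sigma$ and $r$, divided by $R$. Since $\kappa$ is $1/R$ times a function of $\bar\sigma$, the kinetic energy is $R^2\big(H_0+H_1/R+O(R^{-2})\big)$, where

$$H_0=\frac{P_r^2}{2(1+B'^2)}+\frac{P^2}{2(1+B^2)},\qquad H_1=H_1(r,\bar\sigma,P).$$

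Put $V=(V_\sigma,V_r)=(\partial_PH_0,\partial_{P_r}H_0)$. Let $\hat F(\bar\sigma)$ and $\hat D(\bar\sigma)$ represent $F_0(\Gamma)$ and $\tilde D$ in the tangent–normal frame of $\Gamma$, and put $Z=\hat F-\hat DV$. Uniformly for bounded $(P,P_r)$,

$$
\begin{aligned}
\dot r&=R\,\partial_{P_r}H_0,&\dot P_r&=-R\,\partial_rH_0-\partial_rH_1+Z_r+O(1/R),\\
\dot{\bar\sigma}&=V_\sigma+O(1/R),&\dot P&=Z_\sigma+O(1/R).
\end{aligned}
$$

For $P>0$, the function $H_0$ has a nondegenerate minimum in $(r,P_r)$ at the origin. Near it there are action–angle variables $(I,\vartheta)$, smooth for $I>0$ (Arnold 1989, Chapter 10). In these variables $H_0=\hat H(I,P)$, the frequency $\omega=\partial_I\hat H$ is positive, and $\partial_P\hat H=\langle V_\sigma\rangle$. Brackets denote the average over $\vartheta$.

**A trapped open set.** At $I=0$ we have $Z_\sigma=\hat F_\sigma-\hat D_{\sigma\sigma}P/2$, with $\hat F_\sigma>0$. This is positive at some small $P_0>0$ and negative at some large $P_1$, for all $\bar\sigma$. The same signs hold for $I\le2I_0$ if $I_0$ is small. For large $R$, the variable $P$ therefore cannot leave $[P_0,P_1]$ while $I\le2I_0$.

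Differentiating $H_0=\hat H(I,P)$ and using $\langle V_r\rangle=0$ gives

$$\omega\dot I=(V-\langle V\rangle)^TZ-V_r\,\partial_rH_1+O(1/R).$$

The term $V_r\partial_rH_1$ is the derivative of $H_1$ along the fast motion, so its average is zero. Write $\dot I=Y+O(1/R)$. Then

$$\langle Y\rangle=-\omega^{-1}\big\langle(V-\langle V\rangle)^T\hat D\,(V-\langle V\rangle)\big\rangle<0\qquad\text{for }I>0 .$$

On the compact set $\{I_0\le I\le2I_0,\ P_0\le P\le P_1\}$, choose a smooth function $\Psi$ with $\omega\,\partial_\vartheta\Psi=\langle Y\rangle-Y$. Since $\dot\vartheta=R\omega+O(1)$,

$$\tfrac{d}{dt}(I+\Psi/R)=\langle Y\rangle+O(1/R)<0$$

for large $R$. Within this set, $I$ can thus increase by at most $O(1/R)$, and it cannot pass from $I_0$ to $2I_0$.

Every solution that starts in the open set $\{I<I_0,\ P_0<P<P_1\}$ therefore stays in the tube, with $\dot{\bar\sigma}\ge P_0/4$. It circles $R\Gamma$ forever, so $\theta_a$ oscillates forever. ∎
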